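# A Sharp Worst-Case Memory–Entropy Law for Latent-State Text Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model driven by a latent ODE carries a state of fixed size and is trained against a reverse Kullback–Leibler (KL) penalty. We determine what the size of that state costs in the worst case. We count memory as the logarithm of the number of latent transitions available at one step, fix the prompt, and allow time-dependent updates of unlimited computational cost. We prove that every $S$-bit generator, even one with noisy latent dynamics, is a mixture of deterministic $M$-bit generators that keep on average a fraction $M/(S+M)$ of its entropy, up to lower-order terms. This bounds the loss in the KL-regularized objective for every reward and reference model.

For long texts and $S\to\infty$, the fraction is optimal in two settings: a noisy teacher and a deterministic student with $M\le 2^{S^{1/5}}$, and a deterministic teacher and an arbitrary student with $M\le S-3\lceil S^{2/3}\rceil$. Thus determinism at equal memory can cost half of the entropy, and so can giving up a vanishing fraction of the memory. For next-token prediction with $(1+\Omega(1))S\le M\le 2^{S^{1/5}}$, the sharp relative excess loss is instead $S/(M-S)$.

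## 1. Introduction

Recurrent language models replace a growing attention cache with a latent state of fixed size. In the continuous-time model CT-LLM of Jia (2026), each token drives a deterministic neural ODE, and a policy reads the next token from the resulting state. The system is trained to maximize reward minus a reverse KL divergence to a reference model.

The analysis of CT-LLM leaves the cost of the fixed state undetermined. Its suboptimality bound contains an approximation term that is not related to memory. Its KL decomposition uses deterministic dynamics, and is stated through a map that recovers the whole history from the state, which bounded memory cannot provide. How much of the regularized objective can $M$ bits attain, and what is lost by making the dynamics deterministic?

Memory bounds for prediction do not settle this. A predictor must follow whatever text it is shown. A generator can restrict itself to texts that are easy to remember, and under reverse KL it pays with the entropy it gives up. We find the exact worst-case exchange rate between memory and entropy.

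Our results, for the memory model of Section 3, are as follows.

- **A universal guarantee:** Whatever KL-regularized value an $S$-bit generator $P$ attains with KL coefficient $\beta$, a deterministic $M$-bit generator comes within $\beta\frac{S}{S+M}H(P)$ of it, up to explicit lower-order terms (Theorem 4.1).

- **Two matching lower bounds:** In the ranges of Table 1, the constant cannot be improved for removing noise or for reducing memory (Theorem 4.2).

- **The law for prediction:** Under forward KL, the sharp constant is $S/(M-S)$ in the range of Table 1 (Theorem 4.4).

- **Real-valued states:** For bounded Lipschitz latent ODEs in exact arithmetic, the laws for noisy teachers hold with dimension in place of $M$, up to a polylogarithmic factor in the dimension (Proposition 4.5).

*Table 1.* Worst-case divergence of the best student $Q$ from a teacher $P$, divided by $H(P)$, up to a factor $1+o(1)$ as $S\to\infty$. The vocabulary and $c>0$ are fixed, the length is $T\ge(S+M)^2$, and $H(P)/T$ is bounded below by a small positive constant.

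| Teacher ($S$ bits) | Student ($M$ bits) | Range | Divergence | Cost |
|---|---|---|---|---|
| noisy | deterministic | $M\le 2^{S^{1/5}}$ | reverse KL | $S/(S+M)$ |
| either kind | either kind | $M\le S-3\lceil S^{2/3}\rceil$ | reverse KL | $S/(S+M)$ |
| noisy | deterministic | $(1+c)S\le M\le 2^{S^{1/5}}$ | forward KL | $S/(M-S)$ |

If $M\ge S$ and either the teacher is deterministic or the student may be noisy, the student can copy the teacher at no cost.

## 2. Related Work

**Memory for sequence prediction.** The closest earlier result is due to Sharan et al. (2018). They show that a window of about $(\log n)/\epsilon$ tokens predicts an $n$-state hidden Markov model to average KL error $\epsilon$, and that this order is necessary for window-based predictors. Our prediction lower bound applies to arbitrary recurrent memory and has the sharp constant. The matching upper bound is a parsing argument in the tradition of Ziv & Lempel (1978), and we claim no novelty for its method. Its ratio has the form of the paging ratio of Sleator & Tarjan (1985).

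Exact prediction can require infinitely many states when generation needs only a few (Blackwell, 1957; Löhr & Ay, 2009). Marzen & Crutchfield (2017) and Feng & Meng (2026) relate the memory needed at high accuracy to a dimension of the source. Jelassi et al. (2024) bound recurrent memory through copying, and Chen et al. (2025) through mutual information.

**Reverse KL and small students.** Reverse KL is used in distillation because a small student may concentrate on the part of the teacher that it can represent (Gu et al., 2024; Agarwal et al., 2024). We know of no earlier sharp bound on the size of that part in terms of memory.

**Techniques.** Decomposing a measure into simple components with little entropy loss is a known route to mean-field approximation (Eldan, 2020; Austin, 2020). Revealing a hash seed only after the data have passed is the idea of the bounded-storage model (Maurer, 1992; Lu, 2004). We also use a random subspace design in the sense of Guruswami & Xing (2013). Beyond standard facts, the only theorem we import is the existence of linear extractors, used for Theorem 4.4(b).

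## 3. Formulation and Preliminaries

Logarithms are base 2, and $H$ denotes Shannon entropy. The prompt is fixed. A text is a word $A=(A_1,\dots,A_T)$ over a finite vocabulary $\mathcal A$.

**Latent-state generators.** A generator starts from a fixed state $X_0$. At step $t$ it draws $(A_t,X_t)$ from a kernel $p_t(a,x'\mid X_{t-1})$ on finite sets. A *transition* at step $t$ is a value of $(X_{t-1},A_t,X_t)$ that has positive probability. The generator *has $S$ bits* if it has at most $2^S$ transitions at every step. Thus $S$ bits hold the state together with the random choices of one step. Unreachable states are discarded, so there are also at most $2^S$ states at each time.

The generator is *deterministic* if $X_t$ is a function of $(t,X_{t-1},A_t)$. Its tokens are still sampled. For a positive integer $S$, let $\mathcal G(S)$ be the set of text laws of $S$-bit generators, and $\mathcal D(S)$ the set of laws of deterministic ones. A finite-precision CT-LLM is a deterministic generator. Adding noise to its solver gives a general one.

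**Performance metric.** Given a reward $r:\mathcal A^T\to\mathbb R$, a reference law $\pi_{\rm ref}$ and $\beta>0$, the objective is

$$
J_{\rm KL}(Q)=\mathbb E_Q[r(A)]-\beta\,\mathrm{KL}(Q\,\|\,\pi_{\rm ref}). \tag{1}
$$

The reward and the reference may use unlimited memory. The case $r=0$, $\pi_{\rm ref}=P$ is reverse-KL distillation of a teacher $P$.

**A larger class of students.** Two of our lower bounds need less than finite memory.

**Definition 3.1 (Short-Range Complexity).** A law $Q$ belongs to $\mathcal C(M,k)$ if, for every $t$, there is a list of at most $2^M$ distributions with the following property. Given any length-$t$ prefix of positive probability, the law of the next $\min(k,T-t)$ tokens is within total variation distance $2^{-k}$ of a member of the list.

A prefix determines the state of a deterministic generator, so $\mathcal D(M)\subseteq\mathcal C(M,k)$ for every $k$. Throughout, we put

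$$
N=S+M,\qquad g=\lceil\log^4N\rceil .
$$

Asymptotic notation refers to $S\to\infty$ and is uniform over the stated ranges of $M$ and $T$ and over all students.

## 4. The Cost of a Bounded Latent State

### 4.1. A Guarantee for Every Reward and Reference

**Theorem 4.1 (Entropy-Retaining Decomposition).** *Let $S,M\ge1$ be integers, $\delta\in(0,1]$ and $P\in\mathcal G(S)$. Then $P$ is a finite mixture $\mathbb E_\omega Q_\omega$ of laws $Q_\omega\in\mathcal D(M)$ with*

$$
\mathbb E_\omega\mathrm{KL}(Q_\omega\|P)=H(P)-\mathbb E_\omega H(Q_\omega)\le\Delta:=\frac{S+\log(2S/\delta)}{S+M-1}\,H(P)+\delta T .
$$

*Consequently, for every $r$, $\pi_{\rm ref}$ and $\beta$, some $Q\in\mathcal D(M)$ satisfies $J_{\rm KL}(Q)\ge J_{\rm KL}(P)-\beta\Delta$.*

*Proof.* See Appendix A.1. □

Take $\delta=1/N$. If $\log M=o(S)$ and $H(P)=\Omega(T)$, then

$$
\Delta=(1+o(1))\,\frac{S}{S+M}\,H(P).
$$

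The student fixes the teacher's hidden state at selected times and stores the text between them. Each fixed state costs about $S$ bits of entropy, and each stretch between them keeps about $M$. The difficulty is that the teacher may forget many bits in one step, so the entropy of a stretch can jump past $M$. We insert intermediate states between tokens, along which the teacher forgets one bit at a time, and cut at those states.

### 4.2. Optimality

**Theorem 4.2 (Matching Lower Bounds).** *Let $\mathcal A=\{0,1\}$ and $T\ge N^2$. In each of the following cases there is a teacher $P$ with $H(P)=(1-o(1))T$ such that every student $Q$ satisfies*

$$
\mathrm{KL}(Q\|P)\ge(1-o(1))\,\frac{S}{S+M}\,H(P).
$$

*(a) Removing noise: $1\le M\le2^{S^{1/5}}$, the teacher lies in $\mathcal G(S)$ and has full support, and students range over $\mathcal C(M,2g)$.*

*(b) Reducing memory: $1\le M\le S-3\lceil S^{2/3}\rceil$, the teacher lies in $\mathcal D(S)$, and students range over $\mathcal G(M)$.*

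*Proof.* See Appendices A.2 and A.3. □

In (a), the teacher secretly chooses the questions that its text will later ask about the past, and computes only those answers. A deterministic student must either remember the past or give up the entropy of the questions.

Part (b) shows a discontinuity. With $M=S$ the student loses nothing. With $M=S-3\lceil S^{2/3}\rceil$ it can lose half of the entropy, whether or not it uses noise.

### 4.3. The Token-Level Objective

For deterministic dynamics, the chain rule turns (1) into

$$
J_{\rm tok}=\mathbb E\Big[r(A)-\beta\sum_{t=1}^T\mathrm{KL}\big(\pi_t(\cdot\mid X_{t-1})\,\|\,\pi_{\rm ref}(\cdot\mid A_{<t})\big)\Big],
$$

where $\pi_t$ is the token marginal of $p_t$ (Jia, 2026, Theorem 4.4). The same expression can be used to train a noisy generator, but it gives no credit for the noise.

**Corollary 4.3 (Gap Between the Two Objectives).** *Over all $S$-bit generators, $J_{\rm tok}$ always has a deterministic maximizer. Let $Q^\circ$ be its law. For $\mathcal A=\{0,1\}$ and $T\ge4S^2$,*

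$$
\sup_{r,\pi_{\rm ref}}\Big[\max_{P\in\mathcal G(S)}J_{\rm KL}(P)-J_{\rm KL}(Q^\circ)\Big]=\Big(\frac12+o(1)\Big)\beta T .
$$

*Proof.* Given a generator, draw in advance one next state for each $(t,x,a)$, independently and from its conditional law. This writes the joint law of states and tokens as a mixture over deterministic $S$-bit generators with the same $\pi_t$. One of them has $J_{\rm tok}$ at least as large.

On deterministic generators $J_{\rm tok}=J_{\rm KL}$, which attains its maximum on the compact set $\mathcal D(S)$ by upper semicontinuity. Now apply Theorems 4.1 and 4.2(a) with $M=S$, taking $r=0$ and $\pi_{\rm ref}=P$ for the lower bound. □

### 4.4. Next-Token Prediction

**Theorem 4.4 (The Law for Forward KL).**

*(a) Let $P\in\mathcal G(S)$ and $\delta\in(0,1]$, and suppose $M':=M-\log(|\mathcal A|\lceil S/\delta\rceil)>S$. Some $Q\in\mathcal D(M)$ satisfies, for every text $a$,*

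$$
\log\frac1{Q(a)}\le\frac{M'}{M'-S}\Big(\log\frac1{P(a)}+\delta T\Big).
$$

*(b) Fix $c>0$. Let $\mathcal A=\{0,1\}$, $(1+c)S\le M\le2^{S^{1/5}}$ and $T\ge N^2$. There is $P\in\mathcal G(S)$ with $H(P)=(1+o(1))(1-S/M)T$ such that every $Q\in\mathcal C(M,2g)$ satisfies*

$$
\mathrm{KL}(P\|Q)\ge(1-o(1))\,\frac{S}{M-S}\,H(P).
$$

*Proof.* See Appendix A.4. □

With $\delta=1/N$ and a fixed vocabulary, (a) matches (b). The source in (b) has at most $S$ bits of mutual information across any cut. Yet predicting it to within a fixed $\epsilon\in(0,1)$ bits per token takes $(1-o(1))S/\epsilon$ bits in the worst case. A state as large as the mutual information is therefore not enough for prediction.

### 4.5. Latent ODEs in Exact Arithmetic

Consider a model whose state follows $\dot X_s=b(s,X_s,A_t)$ in $\mathbb R^d$ for $s\in(t-1,t]$, with $A_t\sim\pi_t(\cdot\mid X_{t-1})$. For $L\ge1$, call it *$L$-regular* if its reachable states have norm at most $L$, the field is $L$-Lipschitz in the state, and each $\pi_t$ is $L$-Lipschitz into total variation distance.

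**Proposition 4.5 (Bits and Dimensions).**

*(a) For an absolute constant $L_0$, every law in $\mathcal D(M)$ is exactly the text law of an $L_0$-regular model of dimension $O(M)$.*

*(b) For every $k\ge1$, the text law of an $L$-regular model of dimension $d$ lies in $\mathcal C(C_Ldk,k)$, where $C_L$ depends only on $L$.*

*Proof.* See Appendix A.5. □

Dimension $O(M)$ therefore attains the bounds of Theorems 4.1 and 4.4(a). Conversely, Theorems 4.2(a) and 4.4(b) apply to every $L$-regular model with $d\le M/(2C_Lg)$. This holds even if its real-valued state encodes the entire history.

## 5. Conclusion

In the ranges of Table 1, the worst-case fraction of entropy that an $M$-bit generator can keep from an $S$-bit one is $M/(S+M)$. The same constant governs the removal of latent noise and the reduction of memory, and it differs from the constant for prediction.

These results concern memory alone. The upper bounds use time-dependent tables, and they do not bound parameter count or training time. If a variable prompt selects one of at most $2^S$ initial teacher states, Theorem 4.1 can be applied to each, at the price of $S$ further bits to store the choice. The lower bounds use constructed sources, and natural language may be easier.

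# A. Proofs

## A.1. Proof of Theorem 4.1

**Step 1: Forgetting one bit at a time.** Merge all final states, so that $X_T$ is constant. For each $t$ and $x'$, label the step-$t$ transitions that enter $x'$ with distinct strings in $\{0,1\}^S$.

Replace step $t$ by $S+1$ substeps. The first is an *emitting* substep, which moves from $X_{t-1}$ to the pair formed by $X_t$ and the label, and emits $A_t$. The other $S$ are *erasing* substeps, each of which deletes the last remaining bit of the label. This gives a Markov chain $(Y_i)_{0\le i\le T(S+1)}$ with constant endpoints and the following properties:

- Each $Y_i$ takes at most $2^S$ values.
- At an emitting substep, $Y_i$ determines $Y_{i-1}$ and the token.
- At an erasing substep, $Y_i$ is an at most two-to-one function of $Y_{i-1}$.

**Step 2: Cuts.** Let $W_{m,i}$ be the word emitted during substeps $m+1,\dots,i$. Let $\rho_{m,i}$ be the probability

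$$
\mathbb P(W_{m,i}=w\mid Y_m=y,\ Y_i=y'),
$$

evaluated at the realized $w,y,y'$. Then $\rho_{m,m}=1$. At an emitting substep $\rho_{m,i}=\rho_{m,i-1}$, by the second property and the Markov property.

Set $i_0=0$, and let $i_j$ be the first $i>i_{j-1}$ with $\rho_{i_{j-1},i}<2^{-M}$, as long as one exists. Let $K$ be the number of these cuts. Each occurs at an erasing substep. Define

$$
\omega=\big((i_j,Y_{i_j-1})\big)_{j=1}^K,\qquad Q_\omega=\mathbb P(A\in\cdot\mid\omega).
$$

Note that $\omega$ also determines $y_j:=Y_{i_j}$. We write $y_0=Y_0$.

**Step 3: Each component has $M$ bits.** The event that $\omega$ takes a given value fixes the chain at the cuts, and otherwise imposes a separate condition on each stretch between them. By the Markov property, the words of the $K+1$ stretches are independent given $\omega$.

For $j\le K$, the $j$-th word equals $W_{i_{j-1},i_j-1}$. By minimality of $i_j$, it has probability at least $2^{-M}$ given $(Y_{i_{j-1}},Y_{i_j-1})$. Both of these are determined by $\omega$, so the word has at most $2^M$ possible values. The same holds for the last stretch, because the final state is constant.

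A deterministic generator produces $Q_\omega$ by storing the current prefix of the current word. A transition is determined by the extended prefix, so there are at most $2^M$ per step. Hence $Q_\omega\in\mathcal D(M)$.

**Step 4: Entropy accounting.** Put

$$
G(\omega)=\prod_{j=1}^K\mathbb P(Y_{i_j}=y_j\mid Y_{i_{j-1}}=y_{j-1}),
$$

where the times inside the probabilities are treated as fixed. By the Markov property and the definition of a cut, every possible pair $(a,\omega)$ satisfies $\mathbb P(a,\omega)\le2^{-MK}G(\omega)$. Therefore

$$
H(A,\omega)\ge M\,\mathbb EK+\mathbb E\log(1/G). \tag{2}
$$

For a fixed set of $K$ cut times there are at most $2^{SK}$ values of $\omega$. Their $G$-values sum to at most $2^K$, since each $y_j$ has at most two predecessors.

Let $\lambda=\delta/(2S)$ and $\Lambda=\log(1/\lambda)$. The sum of $\lambda^K$ over all sets of erasing substeps is $(1+\lambda)^{TS}\le2^{\delta T}$. So both $2^{-\delta T}\lambda^K2^{-SK}$ and $2^{-\delta T}\lambda^K2^{-K}G(\omega)$ have total mass at most one. Gibbs' inequality gives

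$$
H(\omega)\le(S+\Lambda)\,\mathbb EK+\delta T,\qquad
H(\omega)\le\mathbb E\log(1/G)+(1+\Lambda)\,\mathbb EK+\delta T .
$$

Write $I=I(A;\omega)$, so that $I\le H(\omega)$ and $H(P)-I=H(A,\omega)-H(\omega)$. With (2), we obtain

$$
I-\delta T\le(S+\Lambda)\,\mathbb EK,\qquad
(M-1-\Lambda)\,\mathbb EK\le H(P)-(I-\delta T).
$$

If $M-1-\Lambda>0$, eliminating $\mathbb EK$ yields $(S+M-1)(I-\delta T)\le(S+\Lambda)H(P)$, which is $I\le\Delta$. Otherwise $\Delta\ge H(P)\ge I$. Finally,

$$
I=\mathbb E_\omega\mathrm{KL}(Q_\omega\|P)=H(P)-\mathbb E_\omega H(Q_\omega).
$$

**Step 5: The objective.** We may assume $J_{\rm KL}(P)>-\infty$. Since $J_{\rm KL}(Q)=\mathbb E_Q[r+\beta\log\pi_{\rm ref}]+\beta H(Q)$, we have $\mathbb E_\omega J_{\rm KL}(Q_\omega)=J_{\rm KL}(P)-\beta I$. Some component attains at least this average. □

## A.2. Proof of Theorem 4.2(a)

**Definition A.1 (Late-Seed Source).** Take positive integers $p,\sigma,\kappa$ and an integer $u\ge0$. Put $R=\sigma+\kappa+u$ and $\ell=pR$, and fix matrices $B_\alpha\in\mathbb F_2^{\kappa\times\ell}$ for $\alpha\in\{0,1\}^\sigma$.

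The text has $n=\lfloor T/R\rfloor$ rounds of $R$ bits, followed by uniform padding. The first $p$ rounds are uniform. Each later round consists of a uniform *seed* $\alpha$, the *check* $B_\alpha x$, and $u$ uniform bits. Here the *window* $x$ is the content of the preceding $p$ rounds.

**Lemma A.2.** *This source belongs to $\mathcal G((p+2)(\sigma+\kappa))$. The same holds if each check bit is flipped independently with a fixed probability.*

*Proof.* Draw the seed of round $j$ at the start of round $j-p$, and keep it hidden until round $j$. Accumulate $B_\alpha x$ as the bits of the window are emitted. This does not change the law of the text. A transition is determined by at most $p+1$ pairs of a seed and a partial sum, together with the emitted bit. □

Choose

$$
\sigma=g,\qquad\kappa=1,\qquad p=\lfloor S/(g+1)\rfloor-2,\qquad u=\lceil M/p\rceil .
$$

The bound on $M$ gives $g=o(S)$. Hence $p\to\infty$, $pg\sim S$, $\ell\sim N$ and $g/R\sim S/N$.

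Since $\kappa=1$, each $B_\alpha$ is a row vector. Let $K=2\ell+1$. Choose the rows so that any $K$ of them with distinct seeds have a common kernel of dimension less than $2g$. For independent uniform rows, a union bound over $2g$ linearly independent vectors and $K$ seeds bounds the failure probability by

$$
2^{2g\ell}\,2^{gK}\,2^{-2gK}=2^{-g}<1,
$$

so such a choice exists.

Let $P$ be this source with each check flipped with probability $2^{-2R^3}$. It lies in $\mathcal G(S)$, has full support, and has entropy $(1-o(1))T$.

**Lemma A.3 (Short Lists).** *Let $\nu$ be a distribution on seed–check pairs $(\alpha,y)$ whose atoms are at most $1/(4K^2)$. Then the set $\mathcal L=\{x:\nu(B_\alpha x\ne y)\le1/R\}$ has size at most $2^{2g+O(p\log N)}$.*

*Proof.* Draw $K$ independent pairs from $\nu$. Each seed has probability at most $1/(2K^2)$, so the seeds are distinct with probability at least $3/4$. By Markov's inequality, each $x\in\mathcal L$ violates at most $4K/R$ of the sampled equations with probability at least $3/4$.

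Hence there is a sample with distinct seeds on which at least half of $\mathcal L$ has at most $4K/R$ violations. There are at most $2^{Kh_2(4/R)}=2^{O(p\log R)}$ such patterns of violations, where $h_2$ is binary entropy. Each pattern has fewer than $2^{2g}$ solutions, by the choice of rows. □

**Step 1: Three kinds of round.** Fix $Q\in\mathcal C(M,2g)$. By data processing we may discard the padding. Consider a round $j>p$ and the history $h$ before it. Definition 3.1 supplies an $M$-bit index $z=z(h)$ and a distribution $\mu_z$ within $2^{-2g}$ of the conditional law of the seed–check pair.

Call a pair *heavy* if its $\mu_z$-probability is at least $1/(4K^2R)$. There are at most $4K^2R$ heavy pairs. If the other pairs have total mass at least $1/R$, condition $\mu_z$ on them and let $\mathcal L_z$ be the list from Lemma A.3. Otherwise let $\mathcal L_z=\emptyset$.

The round is *informed* if its window lies in $\mathcal L_z$. It is *predictable* if it is not informed and its pair is heavy. Otherwise it is *bad*. An *error* is a check different from $B_\alpha x$. We claim that

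$$
Q(\text{bad}\mid h)\le 2/R+2R^2\,Q(\text{error}\mid h). \tag{3}
$$

Note that $2^{-2g}\le1/(2R^2)$ for large $S$. If the non-heavy mass is below $1/R$, the first term suffices. If it is at least $1/R$ and the round is not informed, then $\mu_z(\text{error})>1/R^2$. In that case $Q(\text{error}\mid h)\ge1/(2R^2)$, and the second term is at least one.

**Step 2: A code for the student's texts.** Scan the rounds from last to first. If the current round is informed, group it with the $p$ rounds before it and continue before that group. Otherwise make it a group by itself. Encode the groups from left to right, each with a two-bit tag.

- For an informed group, give $z$, the index of the window in $\mathcal L_z$, and the last round verbatim. Since $M\le pu$, this takes at most $(p+1)u+O(g+p\log N)$ bits, or $u+o(g)$ per round.
- For a predictable round, the decoder computes $z$ from the text already decoded. Give the index of the heavy pair and the last $u$ bits. This takes $u+O(\log N)$ bits.
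- Write any other round verbatim.

This is a prefix code. Let $E$ be the expected number of errors under $Q$. By (3), bad rounds contribute at most $2n+2R^3E$ expected bits apart from their tags. Therefore

$$
H(Q)\le n(u+o(g))+pR+2R^3E .
$$

**Step 3: The divergence.** The definition of $P$ gives $\mathbb E_Q\log(1/P(A))\ge n(u+g)+2R^3E$. Subtracting the previous bound,

$$
\mathrm{KL}(Q\|P)\ge(1-o(1))\,ng-pR .
$$

Since $T\ge N^2$, we have $ng\sim TS/N$ and $pR=o(ng)$. As $H(P)\le T$, the claim follows. □

## A.3. Proof of Theorem 4.2(b)

Put

$$
R=\lceil S^{2/3}\rceil,\quad S_0=S-R,\quad K=2R+4,\quad M_0=M+\lceil\log K\rceil,\quad k=\lfloor(S_0-M_0)/R\rfloor .
$$

For large $S$, the bound on $M$ gives $1\le k\le S^{1/3}$.

**The teacher.** Let $V=\{0,1\}^{S_0}$ and fix $v_1\in V$. In round $j$ the teacher emits a check bit $\chi_j(v_j)$ and then a uniform word $w_j\in\{0,1\}^R$. It moves to $v_{j+1}=f_{j,w_j}(v_j)$, where each $f_{j,w}$ is a permutation of $V$. There are $n=\lfloor T/(R+1)\rfloor$ rounds, followed by uniform padding.

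Storing $v_j$ and the current prefix of $w_j$ shows that $P\in\mathcal D(S)$. The law $P$ is uniform on $2^{T-n}$ texts. We call a pair $(v,w)$ an *edge*.

**Lemma A.4.** *For large $S$, the tables can be chosen so that both of the following hold.*

*(i) Any string of $2S$ rounds starting at round $j$ can be produced from fewer than $K$ values of $v_j$.*

*(ii) Let $j-k<i\le j$, let $1\le a\le2^{M_0}$ be an integer, and let $U,U'\subseteq V$ have size at most $a$. Fewer than $3Sa$ edges $(v,w)$ of round $j$ have both $v$ reachable from $U$, placed at the start of round $i$, and $f_{j,w}(v)\in U'$.*

*Proof.* Choose all check functions and permutations independently and uniformly for $2S$ rounds, and repeat them periodically.

For (i), fix the permutations, the string and $K$ distinct starting states. Their trajectories stay distinct, so all checks match with probability $2^{-2SK}$. A union bound gives failure probability at most

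$$
2S\cdot2^{2S(R+1)}\cdot2^{SK}\cdot2^{-2SK}=2S\cdot2^{-2S}.
$$

For (ii), enlarge $U,U'$ to size $a$ and condition on the permutations of rounds $i,\dots,j-1$. At most $a2^{kR}$ edges are reachable. Any $m$ distinct edges all land in $U'$ with probability at most $(a2^{-S_0})^m$. For $m=3Sa$, the failure probability is thus at most

$$
\binom{a2^{kR}}m(a2^{-S_0})^m\le\Big(\frac{e\,2^{M_0+kR-S_0}}{3S}\Big)^m\le2^{-3Sa}.
$$

There are at most $2^{2Sa}$ choices of $(U,U')$ and $2Sk$ choices of $(i,j)$ up to periodicity. Summing over $a\ge1$ gives $o(1)$. □

**Step 1: The student visits few teacher states.** Let $Q\in\mathcal G(M)$ have finite divergence from $P$, so that its support lies in that of $P$. All probabilities and entropies below are under $Q$, with $v_j$ read from the text. Let $n'=n-2S$.

For $j\le n'+1$, take a student state at the start of round $j$, and fix one continuation of positive probability from it. This continuation can follow every prefix that can lead to that state. By Lemma A.4(i), these prefixes give fewer than $K$ values of $v_j$. Hence $v_j$ takes at most $K2^M\le2^{M_0}$ values.

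Let $q_j$ be the law of $v_j$, and define the random variables

$$
h_j=\min\{M_0,\ \log(1/q_j(v_j))\},\qquad m_j=\min\{h_{j-k+1},\dots,h_j\},
$$

with $h_j=0$ for $j\le1$. For each integer $0\le\lambda\le M_0$, at most $2^\lambda$ possible values of $v_j$ have $h_j\le\lambda$.

**Step 2: Entropy requires decreases of $m_j$.** For $j\le n'$, let $e_j=(v_j,w_j)$ and $\lambda=\lceil\max(m_j,h_{j+1})\rceil$. Then $h_{j+1}\le\lambda$, and $h_i\le\lambda$ for some $i\ge1$ with $j-k<i\le j$. By Lemma A.4(ii), given $\lambda$, the edge $e_j$ has at most $3Sk2^\lambda$ possible values. Thus

$$
H(e_j)\le\mathbb E\max(m_j,h_{j+1})+O(\log S).
$$

Also $H(v_{j+1})\ge\mathbb Eh_{j+1}$, and $(m_j-h_{j+1})^+=(m_j-m_{j+1})^+$. It follows that

$$
H(e_j)-H(v_{j+1})\le\mathbb E(m_j-m_{j+1})^++O(\log S).
$$

The first $n'$ rounds have entropy at most $\sum_{j\le n'}[H(e_j)-H(v_j)]$, and the remaining text has $O(SR)$ bits. Shifting the index of $H(v_j)$ costs at most $M_0$. Since $T\ge S^2$, we obtain

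$$
H(Q)\le\mathbb ED+o(T),\qquad D:=\sum_{j\le n'}(m_j-m_{j+1})^+ . \tag{4}
$$

**Step 3: The sequence $m_j$ moves slowly.** Each state has at most $2^R$ successors. For $y\ge0$,

$$
Q\big(q_{j+1}(v_{j+1})<2^{-R-y}q_j(v_j)\big)\le\sum_v2^R\,2^{-R-y}q_j(v)=2^{-y}.
$$

Each state also has at most $2^R$ predecessors, so the same holds with $j$ and $j+1$ exchanged. Integrating over $y$ gives $\mathbb E(|h_{j+1}-h_j|-R)^+\le3$.

An increment of $m_j$ is at most, in absolute value, the largest of the $k$ corresponding increments of $h$. Hence

$$
Z:=\sum_{j\le n'}(|m_{j+1}-m_j|-R)^+\quad\text{satisfies}\quad\mathbb EZ\le3kn .
$$

Since $m_1=0$ and $m_j\ge0$, the total variation of $(m_j)$ is at least $2D$. So at least $(2D-Z)/R$ of its steps are nonzero.

**Step 4: Every descent is followed by a pause.** If $m_{j+1}<m_j$, then $m_{j+1}=h_{j+1}$, and so $m_i\le m_{j+1}$ for $j+1\le i\le j+k$. The last decrease before an increase is therefore followed by at least $k-1$ zero steps.

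Split the nonzero steps into maximal runs of equal sign. Each decreasing run descends by at most $M_0$, so there are at least $D/M_0$ of them. All but possibly the last are followed by an increase. Counting nonzero and zero steps,

$$
n\ge\frac{2D-Z}R+(k-1)\Big(\frac D{M_0}-1\Big).
$$

We have $2M_0+(k-1)R\ge S+M_0-3R$ and $kR\le S$. Rearranging and taking expectations,

$$
\mathbb ED\le\frac{M_0}{S+M_0-3R}\,(nR+3kn+S)=\Big(\frac M{S+M}+o(1)\Big)T .
$$

By (4), $\mathrm{KL}(Q\|P)=T-n-H(Q)\ge\big(\frac S{S+M}-o(1)\big)T$. Since $S/(S+M)\ge1/2$, this proves the claim. □

## A.4. Proof of Theorem 4.4

**Part (a).** Let $L=\lceil S/\delta\rceil$. For a word $w$, let $F_m(w)$ be the probability that the teacher emits $w$ next when started at time $m$ from a uniformly chosen reachable state.

The student stores the phrase $w$ read since its last restart, at time $m$ say. It predicts token $a$ with probability $F_m(wa)/F_m(w)$. It restarts as soon as $F_m(w)<2^{-M'}$ or $|w|=L$. At a given time there are at most $2^{M'}$ stored phrases of each length $0,\dots,L-1$. So there are at most $|\mathcal A|L2^{M'}=2^M$ transitions.

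Fix a text $a$ with $P(a)>0$. The teacher's conditional probability of each phrase $w$ is at most $2^SF_m(w)$, and for the first phrase it equals $F_0(w)$. In particular, $\Gamma=\log(1/Q(a))$ is finite. There are at most $\Gamma/M'+T/L$ restarts. Therefore

$$
\Gamma\le\log\frac1{P(a)}+S\Big(\frac\Gamma{M'}+\frac TL\Big),
$$

and rearranging proves (a).

**Part (b).** We use the following theorem (Trevisan, 2001; Raz et al., 2002; the linear form is recorded by Cheraghchi et al., 2012).

*For every input length $n_0$, entropy bound $k_0\le n_0$ and $\varepsilon>0$, there is a map $\mathrm{Ext}(x,\alpha)$ with seed length $\sigma=O(\log^3(n_0/\varepsilon))$ and output length $k_0-O(\sigma)$ that is $\mathbb F_2$-linear in $x$ for each $\alpha$. If $x$ has min-entropy at least $k_0$ and $\alpha$ is uniform and independent of $x$, then $(\alpha,\mathrm{Ext}(x,\alpha))$ is within $\varepsilon$ of uniform in total variation.*

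Take $n_0=2N$, $k_0=2g$ and $\varepsilon=1/N$. Then $\sigma=o(g)$, and we truncate the output to $g$ bits. In Definition A.1 choose

$$
\kappa=g,\qquad p=\Big\lfloor\frac S{\sigma+g}\Big\rfloor-2,\qquad R=\Big\lceil\frac{M+4g}{p-1}\Big\rceil .
$$

Then $g/R\sim S/M$, so $u=R-\sigma-g\ge0$ for large $S$.

Given a window, let $y$ be the check field of its oldest round, and let $x'$ be its other $p-1$ rounds. The length of $x'$ is between $M+4g$ and $2N$. Define the new check to be $\mathrm{Ext}(x',\alpha)+y$, padding $x'$ with zeros. This is linear in the window, so $P\in\mathcal G(S)$ by Lemma A.2. Its entropy is

$$
H(P)=T-(n-p)g=(1+o(1))(1-S/M)T .
$$

Every window is uniform under $P$. This holds for the first window. If it holds for one window, then $y$ is uniform and independent of $(x',\alpha)$, so the new check is too. Hence the next window is uniform.

Fix $Q\in\mathcal C(M,2g)$ with $\mathrm{KL}(P\|Q)<\infty$, and consider a round $j>p$. Let $z=z(h)$ and $\mu_z$ be as in Appendix A.2, and let $\zeta$ be the seed–check pair. Expectations and entropies are now under $P$.

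The pair $(z,y)$ has at most $2^{M+g}$ values. Except with probability $2^{-g}$, it takes a value of probability at least $2^{-M-2g}$. Given such a value, $x'$ has min-entropy at least $2g$, so $\zeta$ is within $1/N$ of uniform. A distribution on $m$ bits within $\varepsilon$ of uniform has entropy at least $(1-\varepsilon)m-1$. Therefore

$$
H(\zeta\mid z)\ge H(\zeta\mid z,y)\ge\sigma+g-O(1).
$$

Next, $Q(\zeta\mid h)\le\mu_z(\zeta)+2^{-2g}$, and the right side has total mass at most 2. Gibbs' inequality gives

$$
\mathbb E\log\frac1{Q(\zeta\mid h)}\ge H(\zeta\mid z)-1\ge\sigma+g-O(1).
$$

On the other hand, $H(\zeta\mid h)=\sigma$. By the chain rule, each round after the first $p$ contributes at least $g-O(1)$ to the divergence. Hence

$$
\mathrm{KL}(P\|Q)\ge(1-o(1))\frac SM\,T=(1-o(1))\frac S{M-S}\,H(P).\qquad\square
$$

## A.5. Proof of Proposition 4.5

**Part (a).** At each time, assign to the states unit vectors $c_x\in\mathbb R^{d_0}$ at pairwise distance at least one. Dimension $d_0=O(M)$ suffices. Let $\varphi(u)=\min\{1,(2-4\|u\|)^+\}$, and define

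$$
G_{t,a}(u)=\sum_x\varphi(u-c_x)\,c_{\mathrm{next}(t,x,a)},
$$

choosing the next state arbitrarily for tokens of probability zero. At most one summand is nonzero at any point. So $G_{t,a}$ is 4-Lipschitz and takes values in the unit ball.

Use the latent state $(u,v)$, started at $(c_{X_0},0)$. During the first half of a token interval, hold $u$ fixed and let $\dot v=6(G_{t,a}(u)-v)$. During the second half, hold $v$ fixed and let $\dot u=6(v-u)$.

Both components stay in the unit ball, and each half leaves an error of at most $2e^{-3}<1/8$. If $u$ starts within $1/4$ of $c_x$, it therefore ends within $1/4$ of the next codeword.

Let the policy give weight $\varphi(u-c_x)$ to the token law of state $x$, and the remaining weight to the uniform law. It is Lipschitz with an absolute constant, and it reproduces the generator exactly.

**Part (b).** By Grönwall's inequality, two states at distance at most $\rho$ stay within $e^{Lk}\rho$ while they read the same $k$ tokens. Coupling the tokens step by step shows that their laws for the next $k$ tokens differ by at most $kLe^{Lk}\rho$ in total variation.

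Take $\rho=2^{-k}/(kLe^{Lk})$. At each time, a maximal $\rho$-separated set of reachable states has size at most $(1+2L/\rho)^d\le2^{C_Ldk}$. Its members supply the list required by Definition 3.1. □
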